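# The Critical Imbalance for Learning Minority-Class Thresholds: A Lower Bound and Its Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a majority and a minority class share a standardized distribution $\Psi$ but have their own unknown means and variances, and an alarm threshold with a fixed false alarm rate is to be set for the minority class. With $m$ minority observations, standardization by sample moments misses this rate by $O_P(m^{-1/2})$, whereas an oracle who knows $\Psi$ can sometimes make the error exponentially small. We determine how many majority observations close this gap. Consider all $\Psi$ whose relative entropy from the normal law is at most $J$ and whose density and fourth moment are bounded by a sufficiently large constant. For this class the critical number is $\exp\{(1+o(1))Jm/2\}$. Below it, no estimator improves uniformly on the order $m^{-1/2}$, even over smooth distributions for which the oracle is exponentially accurate. Above it, one estimator matches the best equivariant oracle for every $\Psi$ in the class, up to an exponentially small term and a loss of $O(1/m)$ in confidence. If the two variances are known to be equal, a lower bound of the same kind holds for every size of the majority sample.

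## 1 Introduction

A screening or monitoring rule is considered which compares each measurement with a threshold depending on the class of the observation. Such rules were introduced by Steland et al. (2024) to control the sensitivity within rare classes, for a known distribution function $\Psi$ of the standardized measurements. Steland (2025) allows $\Psi$ to be unknown. He standardizes each class by its sample mean and standard deviation, takes a quantile of the pooled residuals, and obtains a central limit theorem for fixed class probabilities. Related estimators for general covariates are studied in Steland (2026).

For a rare class with $m$ observations, the accuracy of this procedure is limited by the two sample moments, however well $\Psi$ is learned from the other classes. For known $\Psi$ one can do much better. The order $1/m$ is attainable for a uniform law, and we shall see bounded densities for which the error is exponentially small. Since the majority class supplies information on $\Psi$, it is natural to ask how large its size $N$ must be to make these gains available.

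We answer this question without smoothness, symmetry or shape restrictions. Assume that the relative entropy of $\Psi$ from the standard normal law is at most $J$, and that its density and fourth moment are at most $L$, where $L\ge\max(4,e^J)$. For a fixed nominal false alarm rate and large $m$, there are two regimes.

* If $\log N\le Jm/2-6\log m$, then every estimator has an error of order at least $m^{-1/2}$ for some smooth $\Psi$ whose oracle error is at most $m^9e^{-Jm/2}$.
* If $\log N\ge Jm/2+C\sqrt{m\log m}$, then one estimator attains the oracle error of every $\Psi$, with leading constant one, up to an additive term $3\sqrt{\log m/N}$ and a loss of $C/m$ in confidence.

The critical size is finite only because the minority variance is unknown. If the variances are known to be equal, we show that no function $N(m)$ suffices.

Adaptation to an unknown error law goes back to Stein (1956); see also Beran (1974) and Bickel (1982). That theory concerns a fixed density with finite Fisher information. Finite-sample guarantees for the centre of a symmetric law are given by Gupta et al. (2023) and Kao et al. (2024), and under further shape restrictions by Compton and Valiant (2025) and Wang and Gao (2026). The closest work is that of Compton and Valiant. They use random step densities to prove a polynomial cost of adaptation for symmetric unimodal laws. They also use uniform laws with randomly deleted pieces to show that two-point testing bounds can be unattainable for a known density. Our example is of the second type, and its analysis is a random coding argument in the manner of Shannon (1948). These results concern a single sample and a location parameter. We are not aware of earlier work determining how large a second sample must be to replace knowledge of a density of unrestricted shape. The main new tool is an entropy bound for averages over affine maps, which shows that the exponent $J/2$ of the example is the worst possible.

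Section 2 describes the model and the benchmark. The example and the lower bound are presented in Section 3, and the matching estimator in Section 4. Section 5 treats equal variances. All proofs are collected in the appendix.

## 2 Methodology

### 2.1 Preliminaries and assumptions

We use the model of Steland (2025) with two classes and condition on the class labels of the learning sample. Let $\varphi$ and $\Phi$ be the standard normal density and c.d.f., and put $D(f)=\int f\log(f/\varphi)$. Fix $J>0$ and $L\ge1$.

**Assumption (A1):** One observes
$$X_i=\mu_0+\sigma_0U_i^0,\quad 1\le i\le N,\qquad Y_i=\mu_1+\sigma_1U_i,\quad 1\le i\le m,$$
where all errors are independent with c.d.f. $\Psi$, and $\theta=(\mu_0,\sigma_0,\mu_1,\sigma_1)$ with $\sigma_0,\sigma_1>0$ is unknown.

**Assumption (A2):** $\Psi$ has mean $0$, variance $1$ and a density $\psi$ with $\psi\le L$ and $\int x^4\psi\le L$.

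**Assumption (A3):** $D(\psi)\le J$.

Denote by $\mathcal F(J,L)$ the set of all $\Psi$ satisfying (A2) and (A3).

The minority class is assigned a conditional false alarm rate $1-u\in(0,1)$, so that its ideal threshold is $\mu_1+\sigma_1\Psi^{-1}(u)$. In the notation of Steland (2025), $u=g_k/p_k$, and the constant rule has $u=1-\alpha$. An estimated threshold $\hat t$ is judged by the deviation of its realized false alarm rate from the nominal one,
$$\operatorname{err}(\hat t)=\Big|\Psi\Big(\frac{\hat t-\mu_1}{\sigma_1}\Big)-u\Big|.$$
Our upper bound is uniform in $u$. The lower bounds are for fixed $u$, and thus do not address the proportional rule, whose $u$ tends to zero with the minority share.

For prescribed $u$, the estimator of Steland (2025, Section 5) reads
$$\tilde t=\bar Y+s_Y\tilde\Psi^{-1}(u),\tag{1}$$
where $s_Y^2=m^{-1}\sum_i(Y_i-\bar Y)^2$ and $\tilde\Psi$ is the e.c.d.f. of the pooled class-wise standardized residuals. Under (A2), $\Psi$ is $L$-Lipschitz, and for $N\ge m$ the class-wise sample moments and e.c.d.f.s of the errors are accurate to $O_P(m^{-1/2})$. Hence $\operatorname{err}(\tilde t)=O_P(m^{-1/2})$ uniformly over $\mathcal F(J,L)$.

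### 2.2 The oracle benchmark

Let $\mathcal S_m$ be the set of measurable $S:\mathbb R^m\to\mathbb R$ which are equivariant, i.e.,
$$S(a+by_1,\dots,a+by_m)=a+bS(y_1,\dots,y_m),\qquad a\in\mathbb R,\ b>0.$$
Fix a confidence level $1-\eta\in(0,1)$ and write $U=(U_1,\dots,U_m)$. The *oracle error* is
$$r_m(\Psi)=\inf\big\{\rho>0:\ P(|\Psi(S(U))-u|\le\rho)\ge1-\eta\ \text{ for some }S\in\mathcal S_m\big\}.\tag{2}$$
It is the accuracy of the best equivariant threshold $S(Y)$ designed with full knowledge of $\Psi$, as in Pitman (1939). Equivariance is the customary reduction of the minimax problem in $(\mu_1,\sigma_1)$, see Kiefer (1957). It is not imposed on the estimators in our lower bounds.

In the sequel, $C$ and $m_0$ denote constants which may change from line to line. They depend only on $J$ and $L$, and in the lower bounds also on $u$ and $\eta$.

## 3 An example and the lower bound

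The example is a normal density from which a fine random pattern has been cut out. Put
$$M=e^{J-1/m},\qquad T=m^{-4}e^{Jm/2},\qquad c=\Phi^{-1}(u).$$
Divide the line into *cells* $I_j=[j/T,(j+1)/T)$, $j\in\mathbb Z$, and let $\bar\varphi$ be equal on each cell to the average of $\varphi$ over that cell. For phases $\xi=(\xi_j)\in[0,1)^{\mathbb Z}$ and $\ell\in\mathbb N$ define
$$A_{\xi,\ell}=\bigcup_j\big\{x\in I_j:\operatorname{frac}(\ell Tx+\xi_j)<1/M\big\},\qquad f_{\xi,\ell}=M\bar\varphi\,\mathbf 1_{A_{\xi,\ell}},\tag{3}$$
where $\operatorname{frac}$ is the fractional part. The set $A_{\xi,\ell}$ fills the fraction $1/M$ of each cell. Thus $f_{\xi,\ell}$ is a density which gives each cell its normal probability. Only $\ell=1$ is needed before Section 5.

An oracle can search for an affine map which moves the whole minority sample into $A_{\xi,1}$. There are about $T^2$ distinguishable maps, and a wrong one passes this test with probability about $M^{-m}$. The following lemma makes this precise.

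**Lemma 3.1.** *Let $m\ge m_0$ and let the $\xi_j$ be independent and uniform on $[0,1)$. Given $\xi$, let $U_1,\dots,U_m$ be i.i.d. with density $f_{\xi,1}$. There are statistics $S_\xi\in\mathcal S_m$ such that*
$$P\big(|S_\xi(U)-c|>20m^4/T\big)\le C/m.$$

In contrast, a majority sample of size $N\ll T/m$ is unlikely to visit any cell that contains a minority error. It then tells nothing about the relevant part of the pattern.

**Theorem 3.2.** *Fix $J>0$, $L\ge\max(4,e^J)$ and $u,\eta\in(0,1)$. Let $\mathcal E_m$ consist of all $\Psi\in\mathcal F(J,L)$ which have a positive $C^\infty$ density and satisfy $r_m(\Psi)\le m^9e^{-Jm/2}$. Suppose that (A1) holds with*
$$N=N(m)\le m^{-6}e^{Jm/2}.$$
*Then, for every sequence of estimators $\hat t=\hat t_m(X,Y)$ and every $x>0$,*
$$\limsup_{m\to\infty}\ \inf_{\Psi\in\mathcal E_m,\ \theta}P_{\Psi,\theta}\big(\sqrt m\,\operatorname{err}(\hat t)\le x\big)\le2\Phi(x/v)-1,\qquad v=\varphi(c)\sqrt{1+c^2/2}.\tag{4}$$

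The members of $\mathcal E_m$ satisfy the smoothness assumption of Steland (2025). So the rate of the estimator (1) cannot be improved uniformly, even with exponentially many majority observations and the promise that an exponentially accurate rule exists. By the delta method, the right side of (4) is the limiting performance of (1) itself under normal errors when $N/m\to\infty$. The least favourable distributions depend on $m$, so there is no conflict with the classical theory of adaptation.

## 4 Nonparametric estimation above the critical size

### 4.1 Learning the laws of all equivariant statistics

Write $P_f$ for the law of $m$ independent observations with density $f$, and put
$$d_m(f,f')=\sup_{S\in\mathcal S_m}\ \sup_{x\in\mathbb R}|P_f(S\le x)-P_{f'}(S\le x)|.$$
If $d_m(\hat f,f)$ is small, then resampling from $\hat f$ is valid for all equivariant statistics at once, including those selected with the help of $\hat f$. The distance is unchanged if the same increasing affine map is applied to both laws.

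To allow for a preliminary standardization, let $\mathcal Q$ be the set of all densities with
$$f\le2L,\qquad \int x^4f\le2L,\qquad D(f)\le J+1/m.$$
Identify the affine map $\gamma(x)=a+bx$ with the point $(a,b)$, and equip $G=[0,1]\times[1,2]$ with Lebesgue measure $d\gamma$. For a function $f$ put $f_\gamma(y)=b^{-1}f((y-a)/b)$. For $W\ge1$ let $\mathcal W$ be the set of measurable $w:G\to[0,W]$ with $\int w\le1$, and define
$$H_wh(x)=\int_Gh(a+bx)\,w(a,b)\,da\,db.$$
For integrable $r$ we use the seminorm
$$\|r\|_W=\sup_{w\in\mathcal W}\int\Big|\int_Gr_\gamma(y)w(\gamma)\,d\gamma\Big|\,dy=\sup_{w\in\mathcal W,\ |h|\le1}\int r\,H_wh.\tag{5}$$

The first lemma rests on the fact that $m-1$ observations rarely raise the posterior density of location and scale much above $e^{Jm}$. The remaining observation is therefore seen only through an average of the form (5).

**Lemma 4.1.** *There is a constant $C_1$ such that, for $m\ge m_0$ and $W=\exp(Jm+C_1\sqrt{m\log m})$,*
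$$d_m(f,f')\le m^4\|f-f'\|_W+C/m,\qquad f,f'\in\mathcal Q.$$

The test functions $H_wh$ can oscillate at frequencies up to order $W$, so that counting Fourier coefficients would give an entropy of order $W$. The next lemma reduces this to $\sqrt W$, which produces the exponent $J/2$.

**Lemma 4.2.** *Let $R,W\ge1$ and $0<\kappa\le1/2$. The set $\{H_wh:w\in\mathcal W,\ \|h\|_{L^2(\mathbb R)}\le1\}$ can be covered by*
$$\exp\big(CR\sqrt W\kappa^{-2}\log(RW/\kappa)\big)$$
*balls of radius $6\kappa$ in $L^2[-R,R]$, where $C$ is an absolute constant.*

Let $f_0$ and $F_0$ be the density and c.d.f. of the majority observations. A minimum distance estimator in the spirit of Yatracos (1985) now gives the following result.

**Theorem 4.3.** *There is a constant $C_2$ such that, whenever $m\ge m_0$ and*
$$\log N\ge Jm/2+C_2\sqrt{m\log m},\tag{6}$$
*some density estimator $\hat f_0$ based on $X_1,\dots,X_N$ satisfies*
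$$P_{\Psi,\theta}\big(d_m(\hat f_0,f_0)>C/m\big)\le C/m$$
*under (A1), for all $\Psi\in\mathcal F(J,L)$ and all $\theta$.*

### 4.2 Attaining the oracle error

The threshold is obtained by solving the oracle's problem (2) for the estimated law and applying the resulting statistic to the minority sample.

**Theorem 4.4.** *Let $m\ge m_0$ and suppose that (A1) and (6) hold. For any $u,\eta\in(0,1)$ there is an estimator $\hat t$ such that, for all $\Psi\in\mathcal F(J,L)$ and all $\theta$,*
$$P_{\Psi,\theta}\Big(\operatorname{err}(\hat t)\le r_m(\Psi)+3\sqrt{\frac{\log m}{N}}\Big)\ge1-\eta-\frac Cm.$$
*The constants depend only on $J$ and $L$.*

On the class $\mathcal E_m$, the attainable error thus drops from order $m^{-1/2}$ to at most $e^{-Jm/4}$ as $\log N$ passes through a window of width $O(\sqrt{m\log m})$ around $Jm/2$. The behaviour inside this window is left open. The estimator uses $J$ and $L$ and involves exhaustive searches, and no claim of computational feasibility is made.

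For more than two classes, Theorem 3.2 applies with $N$ the number of all observations outside the minority class, since the other classes may be given equal parameters. Theorem 4.4 applies with $N$ the size of the largest class. Hence the exponent $J/2$ is the same for any fixed number of classes.

## 5 Extension to equal variances

Suppose now that $\sigma_0=\sigma_1$ is known to hold, the common value being unknown. An oracle who knows the majority law has only a shift to estimate. Its error $r_m^{\rm loc}(\Psi)$ is given by (2), with equivariance required for $b=1$ only. Define $\mathcal E_m^{\rm loc}$ like $\mathcal E_m$, with $r_m^{\rm loc}$ in place of $r_m$.

**Theorem 5.1.** *Fix $J>0$, $L\ge\max(4,e^J)$ and $u,\eta\in(0,1)$. Suppose that (A1) holds with an arbitrary sequence $N=N(m)$. Then, for every sequence of estimators and every $x>0$,*
$$\limsup_{m\to\infty}\ \inf_{\Psi\in\mathcal E^{\rm loc}_m,\ \theta:\,\sigma_0=\sigma_1}P_{\Psi,\theta}\big(\sqrt m\,\operatorname{err}(\hat t)\le x\big)\le2\Phi\big(x/\varphi(c)\big)-1.$$

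The proof uses (3) with a very large random $\ell$. A shift changes only the phase of the oscillation, so the oracle can use the pattern whatever its frequency. An unknown scale changes the frequency as well, and this makes sufficiently fine structure useless even to the oracle.

## Appendix A: Proofs

Throughout, $m$ is sufficiently large. If $U$ has a standardized density $\psi$ and $f$ is the density of $a+bU$ with $b>0$, a direct calculation gives
$$D(f)=D(\psi)+\tfrac12(a^2+b^2-1)-\log b\ \ge\ D(\psi).\tag{7}$$

### A.1 Proofs of Section 3

A variable with density $f_{\xi,\ell}$ can be coupled with a standard normal variable in the same cell. Hence its first four moments are within $C/T$ of the normal ones, and its c.d.f. is uniformly within $1/T$ of $\Phi$. Moreover, $f_{\xi,\ell}\le M/\sqrt{2\pi}$.

**Lemma A.1.** *Let $L\ge\max(4,e^J)$ and $m\ge m_0$. For all $N,\ell_0\in\mathbb N$ there is $\varepsilon>0$ with the following property. For all $\xi$ and $\ell\le\ell_0$, the convolution $f^\varepsilon$ of $f=f_{\xi,\ell}$ with the $N(0,\varepsilon^2)$ law, and its c.d.f. $F^\varepsilon$, satisfy*
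$$(N+m)\|f^\varepsilon-f\|_1\le1/T,\qquad\|F^\varepsilon-\Phi\|_\infty\le2/T,$$
*and the standardized version of $F^\varepsilon$ belongs to $\mathcal F(J,L)$.*

*Proof.* The function $f$ has total variation at most $2(\ell+1)MT$, so that $\|f^\varepsilon-f\|_1\le2(\ell_0+1)MT\varepsilon$. Both inequalities follow for small $\varepsilon\le1/T$.

By Jensen's inequality, applied once to the convolution and once on each cell,
$$\int f^\varepsilon\log f^\varepsilon\le\int f\log f=\log M+\int\bar\varphi\log\bar\varphi\le\log M+\int\varphi\log\varphi.$$
The first four moments of $f^\varepsilon$ are within $C/T$ of the normal ones. Thus $D(f^\varepsilon)\le\log M+C/T\le J$, and by (7) standardization does not increase $D$. After standardization the density is at most $(1+C/T)M/\sqrt{2\pi}\le L$, and the fourth moment is at most $3+C/T\le L$. ∎

*Proof of Lemma 3.1.* Steps 1 and 2 are carried out for an arbitrary fixed $\ell$, with constants not depending on $\ell$. Write $A=A_{\xi,\ell}$.

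1\) *The sample has no approximate affine symmetries.* Let $E_1$ be the event that
$$|\bar U|\le1,\qquad \tfrac12\le s_U\le2,\qquad\max_i|U_i|\le m,\qquad\min_{i\ne j}|U_i-U_j|\ge m^{-3}.$$
Chebyshev's inequality and the density bound give $P(E_1^c)\le C/m$. On $E_1$, an affine function of absolute value at most $1/T$ at two sample points has absolute value at most $5m^4/T$ on $[-m,m]$.

Suppose that $E_1$ holds, and that an affine map $\gamma$ with slope in $[1/4,4]$ satisfies
$$|\gamma(U_{i_k})-U_{j_k}|\le1/T,\qquad k=1,2,3,\tag{8}$$
for distinct $i_1,i_2,i_3$ and some $j_1,j_2,j_3$. The points $\gamma(U_i)$ are at least $m^{-3}/4>2/T$ apart. Hence the $j_k$ are distinct, and the $U_{j_k}$ are ordered like the $U_{i_k}$. If the two index sets coincide, then $j_k=i_k$ for all $k$, and therefore
$$|\gamma(x)-x|\le5m^4/T,\qquad|x|\le m.\tag{9}$$

Otherwise we may assume $j_3\notin\{i_1,i_2,i_3\}$. Let $\gamma'$ be the affine map taking $U_{i_1},U_{i_2}$ to $U_{j_1},U_{j_2}$. Comparing $\gamma$ with $\gamma'$ gives $|U_{j_3}-\gamma'(U_{i_3})|\le6m^4/T$. Given $\xi$, the variable $U_{j_3}$ is independent of $\gamma'(U_{i_3})$ and has a bounded density. The probability that this inequality holds for some such choice of the six indices is thus at most $Cm^{10}/T$.

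Consequently, there is an event $E\subset E_1$, determined by $U$, with $P(E^c)\le C/m$, on which (8) implies (9).

2\) *Wrong candidates are rejected.* Let $\Gamma$ be a list of at most $Cm^6T^2$ affine maps, which may depend on $U$ but not on $\xi$, and whose slopes lie in $[1/4,4]$ on $E$. Call $\gamma\in\Gamma$ *accepted* if $\gamma(U_i)\in A$ for all $i$. Call a cell *occupied* if it contains some $U_i$.

The likelihood $\prod_if_{\xi,\ell}(U_i)$ involves only the phases of occupied cells. Given $U$, the other phases are therefore still independent and uniform, and a point of an unoccupied cell belongs to $A$ with probability $1/M$. On $E$ the points $\gamma(U_i)$ lie in distinct cells. If at most two of these cells are occupied, then $\gamma$ is accepted with conditional probability at most $M^{2-m}$. Summing over $\Gamma$ gives at most
$$Cm^6T^2M^{2-m}\le C/m^2.$$
Hence, with probability at least $1-C/m$, every accepted $\gamma$ satisfies (8) for some indices, and so (9). Since $|c|\le m$ and the slope is at least $1/4$, this yields $|\gamma^{-1}(c)-c|\le20m^4/T$.

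3\) *Some candidate is accepted.* Let $\ell=1$. Take the maps
$$\gamma(x)=a+b(x-\bar U)/s_U,$$
where $(a,b)$ runs through a fixed grid of mesh $1/(m^3T)$ in $[-1,1]\times[1/2,2]$. This list satisfies the conditions of step 2. Put $S_\xi(U)=\gamma^{-1}(c)=\bar U+s_U(c-a)/b$ for the first accepted candidate, and $S_\xi(U)=\bar U$ if there is none or if $s_U=0$. Acceptance depends on $U$ only through the standardized sample, so that $S_\xi\in\mathcal S_m$.

We have $|U_i-\bar U|/s_U\le\sqrt m$. On $E$, the grid point nearest to $(\bar U,s_U)$ therefore moves each $U_i$ by at most $2/(m^2T)$. Given $\xi$ and its cell, $U_i$ is uniform on a union of at most two intervals of total length $1/(MT)$. It lies within $2/(m^2T)$ of one of their endpoints with probability at most $8M/m^2$. Thus this candidate is accepted with probability at least $1-C/m$. ∎

*Proof of Theorem 3.2.* Let $\ell=1$ and let the phases be independent and uniform. Take $\varepsilon$ from Lemma A.1, and let $\Psi_\xi$ be the standardized version of $F^\varepsilon$. It has a positive $C^\infty$ density.

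1\) *Most $\Psi_\xi$ belong to $\mathcal E_m$.* By Lemma 3.1 and Markov's inequality, the conditional failure probability of $S_\xi$ given $\xi$ is at most $\eta/2$, except for a set of $\xi$ of probability at most $C/m$. For the remaining $\xi$, a sample from $f^\varepsilon$ satisfies, with probability at least $1-\eta$,
$$|F^\varepsilon(S_\xi)-u|\le\frac2T+\frac{20m^4}{\sqrt{2\pi}\,T}\le m^9e^{-Jm/2}.$$
By equivariance, the same holds for $\Psi_\xi$. Thus $P(\Psi_\xi\in\mathcal E_m)\ge1-C/m$.

2\) *The minority sample looks normal.* Draw $\xi$ and then $N+m$ independent variables $(V^0,V)\in\mathbb R^N\times\mathbb R^m$ from $f_{\xi,1}$. Their cells are i.i.d., independent of $\xi$, and each cell has probability at most $1/T$. Except with probability $m(N+m)/T$, the cells of $V_1,\dots,V_m$ differ from each other and from all cells of $V^0$.

Given such cells and $V^0$, the phases of these $m$ cells are independent and uniform. Averaging over them makes the $V_i$ independent and uniform on their cells. Since $\|\bar\varphi-\varphi\|_1\le1/T$, the total variation distance between the law of $(V^0,V)$ and $P^0\otimes N(0,1)^{\otimes m}$ is at most
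$$m(N+m+1)/T\le2/m,$$
where $P^0$ is the law of $V^0$. If the variables are drawn from $f^\varepsilon$ instead, the distance is at most $3/m$.

3\) *Reduction to the normal model.* Let $X=V^0$ and $Y=\mu+\sigma V$, with $(V^0,V)$ drawn from $f^\varepsilon$. Given $\xi$, this is model (A1) with error law $\Psi_\xi$, and $\operatorname{err}(\hat t)=|F^\varepsilon((\hat t-\mu)/\sigma)-u|$. By steps 1 and 2, the infimum in (4) is at most
$$\inf_{\mu,\sigma}Q_{\mu,\sigma}\Big(\Big|\Phi\Big(\frac{\hat t-\mu}\sigma\Big)-u\Big|\le\frac x{\sqrt m}+\frac2T\Big)+\frac Cm.\tag{10}$$
Under $Q_{\mu,\sigma}$ the $Y_i$ are i.i.d. $N(\mu,\sigma^2)$, and $X\sim P^0$ is an independent randomization.

Fix $x'>x/\varphi(c)$ and put $(\mu,\sigma)=(0,1)+z/\sqrt m$, with $z$ in a finite set $Z\subset\mathbb R^2$. For large $m$ the event in (10) implies $\sqrt m|\hat t-\mu-c\sigma|\le x'$. The information bound for $\mu+c\sigma$ at $(0,1)$ is $1+c^2/2$. The local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11), applied to the loss $\mathbf 1\{|\cdot|>x'\}$, states that
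$$\sup_{Z\text{ finite}}\ \liminf_{m\to\infty}\ \max_{z\in Z}Q_{\mu,\sigma}\big(\sqrt m|\hat t-\mu-c\sigma|>x'\big)\ge2-2\Phi\Big(\frac{x'}{\sqrt{1+c^2/2}}\Big).$$
Randomized estimators are covered by attaching an independent uniform variable to each observation. Letting $x'\downarrow x/\varphi(c)$ proves (4). ∎

### A.2 Proofs of Section 4

**Lemma A.2.** *Let $U_1,\dots,U_{m-1}$ be independent with densities $f_1,\dots,f_{m-1}\in\mathcal Q$, and let $\gamma$ be uniform on $G$ and independent of them. Let $w_Y$ be the conditional density of $\gamma$ given $Y=(\gamma(U_i))_{i<m}$. For a suitable $C_1$ and $W=\exp(Jm+C_1\sqrt{m\log m})$,*
$$P(w_Y(\gamma)>W)\le C/m^2.$$

*Proof.* We use the reference density
$$\varphi^*(x)=\Big(1-\frac1m\Big)\varphi(x)+\frac1{m\pi(1+x^2)}.$$
Let $p(y\mid\gamma)$ be the conditional density of $Y$, and let $q(y\mid\gamma)$ be the same density with every $f_i$ replaced by $\varphi^*$. Denote their integrals over $\gamma\in G$ by $p(y)$ and $q(y)$. Then
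$$w_Y(\gamma)=\frac{p(Y\mid\gamma)}{q(Y\mid\gamma)}\cdot\frac{q(Y\mid\gamma)}{q(Y)}\cdot\frac{q(Y)}{p(Y)}.$$

1\) The first factor equals $\exp\sum_i\Lambda_i$, where $\Lambda_i=\log(f_i/\varphi^*)(U_i)$. Since $\varphi^*\ge(1-1/m)\varphi$, we have $E\Lambda_i\le J+3/m$.

Further, $E\Lambda_i^2\le C$. Indeed, $|\log\varphi^*(x)|\le C+x^2/2$, the bound $f_i\le2L$ gives $f_i\log^2f_i\le C\sqrt{f_i}$, and $(\int\sqrt{f_i})^2\le\pi\int(1+x^2)f_i$.

Put $\lambda=\sqrt{\log m/m}$. We always have $e^{\Lambda_i}\le Cm(1+U_i^2)$. On $\{\Lambda_i>1/\lambda\}$ we also have $e^{\Lambda_i/2}\ge Cm$, so that $e^{\Lambda_i/2}\le1+U_i^2$ and $\Lambda_i^2e^{\lambda\Lambda_i}\le C(1+U_i^2)$ there. It follows that $E\Lambda_i^2e^{\lambda\max(\Lambda_i,0)}\le C$. Taylor's formula now gives
$$Ee^{\lambda\Lambda_i}\le\exp\big(\lambda(J+3/m)+C\lambda^2\big).$$
By Chernoff's bound, $\sum_i\Lambda_i\le Jm+C'\sqrt{m\log m}$ with probability at least $1-m^{-2}$, for a suitable $C'$.

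2\) The maps $\gamma'=(a',b')\in G$ with $|a'-a|\le1/m$ and $|b'-b|\le1/m$ form a set of area at least $m^{-2}$. They satisfy
$$|\gamma'^{-1}(\gamma(x))-x|\le(1+|x|)/m,\qquad|\log(b'/b)|\le1/m.$$
Since $|(\log\varphi^*)'(x)|\le1+|x|$, we obtain $q(Y\mid\gamma')\ge e^{-1-2B}q(Y\mid\gamma)$ with $B=m^{-1}\sum_i(1+|U_i|)^2$. So the second factor is at most $m^2e^{1+2B}$. As $EB\le C$ and $\operatorname{Var}B\le C/m$, we have $P(B>\sqrt m)\le C/m^2$.

3\) The third factor has expectation at most one, and so exceeds $m^2$ with probability at most $m^{-2}$. Multiplying the three bounds proves the lemma. ∎

*Proof of Lemma 4.1.* Fix $S\in\mathcal S_m$ and $x\in\mathbb R$, and put $r=f-f'$. We change the densities of $U_1,\dots,U_m$ from $f'$ to $f$ one at a time. It suffices to show that the $i$th step changes $P(S(U)\le x)$ by at most $m^3\|r\|_W+C/m^2$.

Let $\gamma$ be uniform on $G$ and independent of $U$. By equivariance, $S(U)\le x$ holds if and only if $S(\gamma(U_1),\dots,\gamma(U_m))\le\gamma(x)$. Put $Y=(\gamma(U_j))_{j\ne i}$, and write $S(Y,y)$ for the value of $S$ when $y$ is inserted in position $i$. The law of $(\gamma,Y)$ is not affected by the $i$th step. Hence the change equals
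$$E\int\!\!\int_G\mathbf 1\{S(Y,y)\le\gamma(x)\}\,r_\gamma(y)\,w_Y(\gamma)\,d\gamma\,dy.\tag{11}$$
By Lemma A.2, replacing $w_Y$ by $w=w_Y\mathbf 1\{w_Y\le W\}\in\mathcal W$ alters (11) by at most $C/m^2$. By the moment bound, restricting the outer integral to $|y|\le m$ alters it by at most $C/m^4$.

Now fix $Y$. Under the measure $w\,d\gamma$, the function $\gamma\mapsto\gamma(x)=a+bx$ has no atoms. So $G$ can be partitioned into $m^3$ strips $G_j=\{\gamma:s_{j-1}\le\gamma(x)<s_j\}$ with $\int_{G_j}w\le m^{-3}$. For each $y$, the set $\{\gamma:\gamma(x)\ge S(Y,y)\}$ consists of some whole strips and a part of at most one more. Since $|r_\gamma|\le2L$, the inner integral is bounded in absolute value by
$$\sum_j\Big|\int_{G_j}r_\gamma(y)w(\gamma)\,d\gamma\Big|+2Lm^{-3}.$$
Each $w\mathbf 1_{G_j}$ belongs to $\mathcal W$ and does not depend on $y$. Integration over $|y|\le m$ therefore gives at most $m^3\|r\|_W+4L/m^2$, as required. ∎

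*Proof of Lemma 4.2.* For a measure $\nu$ on $G$ of mass at most one, put $H_\nu h(x)=\int h(a+bx)\,d\nu(a,b)$. Since $b\ge1$, this is an operator from $L^2(\mathbb R)$ to $L^2[-R,R]$ of norm at most one. With the convention $h(y)=\int\hat h(\omega)e^{2\pi i\omega y}d\omega$, we have
$$H_\nu h(x)=\int K_\nu(x,\omega)\hat h(\omega)\,d\omega,\qquad K_\nu(x,\omega)=\int e^{2\pi i\omega(a+bx)}\,d\nu(a,b),\tag{12}$$
whenever $\hat h$ is integrable. Note that $|K_\nu|\le1$.

1\) *Kernel bounds.* For $w\in\mathcal W$, the value $K_w(x,\omega)$ is the inverse Fourier transform of $w$ at $(\omega,\omega x)$. The substitution $\zeta=\omega x$ and Plancherel's theorem give
$$\int_{\mathbb R}\int_{\mathbb R}|\omega|\,|K_w(x,\omega)|^2\,dx\,d\omega=\int w^2\le W.\tag{13}$$
This is the classical Plancherel formula for the Radon transform, see Natterer (1986). Using $|K_w|\le1$ for $|\omega|\le\sqrt W$ and (13) otherwise, we get
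$$\int_{-R}^R\int_{\mathbb R}|K_w|^2\,d\omega\,dx\le4R\sqrt W+\sqrt W\le5R\sqrt W.\tag{14}$$
In particular, (12) extends to all $h\in L^2$ when $\nu=w\,d\gamma$.

Let $\tau=W/\kappa^2$, and let $\Pi$ be the orthogonal projection onto the frequencies $|\omega|\le\tau$. Fix $w\in\mathcal W$ and $h$ with $\|h\|_2\le1$. By (13) and the Cauchy–Schwarz inequality,
$$\|H_wh-H_w\Pi h\|\le\sqrt{W/\tau}=\kappa.$$
The Hilbert–Schmidt norm $\|H_\nu\Pi\|_{\rm HS}$ is the $L^2$ norm of $K_\nu$ on $[-R,R]\times[-\tau,\tau]$, a rectangle of area $4R\tau$.

2\) *Replacing $w$ by few atoms.* We use Maurey's empirical method, see Pisier (1981), and keep track of the Hilbert–Schmidt norm. Let $s=\lceil\sqrt W/\kappa^2\rceil$, and let $\nu$ be the average of $s$ independent random measures. Each of them is zero with probability $1-\int w$, and otherwise a unit mass at a point drawn from $w/\int w$. Then $E\nu=w\,d\gamma$. The variance formula for averages and (14) give
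$$E\|H_\nu\Pi h-H_w\Pi h\|^2\le\frac1s\le\kappa^2,\qquad E\|H_\nu\Pi\|_{\rm HS}^2\le5R\sqrt W+\frac{4R\tau}s\le9R\sqrt W.$$
By Markov's inequality, there is a realization for which the two quantities are at most $3\kappa^2$ and $27R\sqrt W$, respectively.

Move its atoms to a fixed grid in $G$ of mesh $\Delta=\kappa/(26(R\tau)^{3/2})$, and call the result $\nu'$. On the rectangle, $|K_{\nu'}-K_\nu|\le4\pi R\tau\Delta$, so that $\|(H_{\nu'}-H_\nu)\Pi\|_{\rm HS}\le\kappa$. Altogether,
$$\|H_wh-H_{\nu'}\Pi h\|\le4\kappa,\qquad\|H_{\nu'}\Pi\|^2_{\rm HS}\le36R\sqrt W.\tag{15}$$

3\) *Counting.* The measure $\nu'$ belongs to a fixed family of at most $(C/\Delta^2)^s$ measures. Consider any member satisfying the second bound in (15). The operator $H_{\nu'}\Pi$ has norm at most one, and the number $d$ of its singular values above $\kappa$ is at most $36R\sqrt W/\kappa^2$. The image of the unit ball thus lies within $\kappa$ of a unit ball of dimension $d$, and can be covered by $(3/\kappa)^d$ balls of radius $2\kappa$.

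By (15), the concentric balls of radius $6\kappa$, taken over all these $\nu'$, cover every $H_wh$. The logarithm of their number is at most
$$s\log(C/\Delta^2)+36R\sqrt W\kappa^{-2}\log(3/\kappa)\le CR\sqrt W\kappa^{-2}\log(RW/\kappa).\qquad∎$$

*Proof of Theorem 4.3.* Let $W$ be as in Lemma 4.1 and put $n=\lfloor N/2\rfloor$. For a suitable $C_2$, condition (6) ensures $n\ge m^{26}\sqrt W$.

1\) *Standardization.* Compute the sample mean and standard deviation of the first $n$ majority observations, and use them to standardize the next $n$. Given the first half, we obtain i.i.d. variables $Z_1,\dots,Z_n$ with the density $f$ of $a+bU_1$, for some $a$ and $b$. By Chebyshev's inequality, $|a|\le1/m$ and $|b-1|\le1/m$, except with probability $Cm^2/n\le C/m$. In that case (A2), (A3) and (7) show that $f\in\mathcal Q$. We condition on such a first half.

2\) *A finite set of test functions.* Let $\mathcal K=\{H_wh:w\in\mathcal W,\ |h|\le1\}$. Its members are bounded by one. Put $R=m^2$ and $\kappa=m^{-6}$. On $[-R,R]$ the function $H_wh$ depends only on $h\mathbf 1_{[-3R,3R]}$, whose $L^2$ norm is at most $\sqrt6\,m$. By Lemma 4.2 there is a $Cm^{-5}$-net $\mathcal N\subset\mathcal K$ for the norm of $L^2[-R,R]$ with
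$$\log|\mathcal N|\le Cm^{15}\sqrt W.$$
Densities in $\mathcal Q$ have $L^2$ norm at most $\sqrt{2L}$ and mass at most $2Lm^{-8}$ outside $[-R,R]$. Hence, by (5),
$$\|f-f'\|_W\le\max_{k\in\mathcal N}\Big|\int k(f-f')\Big|+Cm^{-5},\qquad f,f'\in\mathcal Q.\tag{16}$$

3\) *The estimator.* Fix a sequence which is $L^1$-dense in $\mathcal Q$. Let $\hat f$ be its first member with
$$\max_{k\in\mathcal N}\Big|\frac1n\sum_{i=1}^nk(Z_i)-\int k\hat f\Big|\le2m^{-5},$$
and let $\hat f=\varphi$ if there is none. By Hoeffding's inequality, the true density satisfies this bound with $m^{-5}$ on the right, except with probability $2|\mathcal N|\exp(-nm^{-10}/2)\le1/m$. In that case a suitable member exists, and (16) gives $\|\hat f-f\|_W\le Cm^{-5}$. Lemma 4.1 then yields $d_m(\hat f,f)\le C/m$. Transforming $\hat f$ back to the original scale defines $\hat f_0$ and leaves $d_m$ unchanged. ∎

*Proof of Theorem 4.4.* Let $\delta=C/m$ be the bound of Theorem 4.3, let $\hat F$ be the e.c.d.f. of the majority sample, and put $\varepsilon=\sqrt{\log m/N}$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990),
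$$P(\|\hat F-F_0\|_\infty>\varepsilon)\le2e^{-2N\varepsilon^2}=2/m^2.$$

To ensure measurability, fix a sequence $\mathcal S'$ which is dense in $\mathcal S_m$ for convergence in $P_\varphi$-probability, and hence in $P_f$-probability for every density $f$. With $\hat F$ and $\hat f_0$ held fixed, let $\hat r$ be the infimum of all $\rho>0$ such that some $S\in\mathcal S'$ satisfies
$$P_{\hat f_0}\big(|\hat F(S)-u|\le\rho\big)\ge1-\eta-3\delta.\tag{17}$$
Let $\hat S$ be the first member of $\mathcal S'$ satisfying (17) with $\rho=\hat r+\varepsilon$, and define $\hat t=\hat S(Y)$.

Fix a majority sample with $\|\hat F-F_0\|_\infty\le\varepsilon$ and $d_m(\hat f_0,f_0)\le\delta$. Every set $\{x:|\hat F(x)-u|\le\rho\}$ is an interval. The probabilities under $P_{f_0}$ and $P_{\hat f_0}$ that an equivariant statistic falls into it thus differ by at most $2\delta$.

Let $\rho>r_m(\Psi)$. By (2) and equivariance, some $S\in\mathcal S_m$ has $P_{f_0}(|F_0(S)-u|\le\rho)\ge1-\eta$. Therefore
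$$P_{\hat f_0}\big(|\hat F(S)-u|\le\rho+\varepsilon\big)\ge1-\eta-2\delta.$$
The law of $S$ has no atoms, because each level set of $S$ meets each line parallel to $(1,\dots,1)$ in a single point. So $S$ can be replaced by a member of $\mathcal S'$ at a cost of at most $\delta$ in probability. This proves $\hat r\le r_m(\Psi)+\varepsilon$.

Passing in (17) from $\hat f_0$ and $\hat F$ back to $f_0$ and $F_0$, we obtain
$$P_{f_0}\big(|F_0(\hat S)-u|\le r_m(\Psi)+3\varepsilon\big)\ge1-\eta-5\delta.$$
By equivariance and the independence of the two samples, the left side is the conditional probability that $\operatorname{err}(\hat t)\le r_m(\Psi)+3\varepsilon$. The excluded majority samples have probability at most $\delta+2/m^2$, and the theorem follows. ∎

### A.3 Proofs of Section 5

*Proof of Theorem 5.1.* Let the phases be independent and uniform, and let $\ell$ be independent of them and uniform on $\{1,\dots,\ell_0\}$.

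1\) *The oracle.* Fix $\ell$. Let $p=1/(\ell T)$ be the period in (3), and put $q=\lceil\ell/m^2\rceil$. As candidates take the translations $\gamma(x)=x-\bar U+a$ with
$$a\in\big\{(iq+j/m^2)p:\ i,j\in\mathbb Z,\ 0\le j<m^2\big\}\cap[-2,2].$$
Since $qp\ge1/(m^2T)$, there are at most $Cm^4T$ of them. So steps 1 and 2 of the proof of Lemma 3.1 apply.

If $|\bar U|\le1$, write $\bar U/p=iq+k+j/m^2+\vartheta$ with integers $i$, $0\le k<q$ and $0\le j<m^2$, and with $0\le\vartheta<m^{-2}$. The candidate belonging to $(i,j)$ is $\gamma(x)=x-kp-\vartheta p$. It moves every point to the left by at most $2/(m^2T)$, and the displacement exceeds a whole number of periods by less than $p/m^2$.

Thus $\gamma(U_l)\in A_{\xi,\ell}$, unless $U_l$ is within $2/(m^2T)$ of the left end of its cell or the fractional part in (3) is below $m^{-2}$ at $U_l$. These two events have total probability at most $3M/m^2$ for each $l$. So some candidate is accepted with probability at least $1-C/m$.

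Take $\gamma^{-1}(c)=\bar U+c-a$ for the first accepted candidate, and $\bar U$ if there is none. This statistic is translation equivariant and satisfies the conclusion of Lemma 3.1, uniformly in $\ell$.

2\) *The whole sample looks normal.* Put $n=N+m$. For almost all $(x_1,\dots,x_n)$, the numbers $1,Tx_1,\dots,Tx_n$ are linearly independent over the rationals. By the theorem of Weyl (1916), the sequence $(\ell Tx_1,\dots,\ell Tx_n)$, $\ell\ge1$, is then equidistributed modulo one. Hence, for every $\xi$,
$$\frac1{\ell_0}\sum_{\ell=1}^{\ell_0}\prod_{i=1}^nf_{\xi,\ell}(x_i)\to\prod_{i=1}^n\bar\varphi(x_i),\qquad\ell_0\to\infty.$$
By bounded convergence this persists after averaging over $\xi$, and by Scheffé's lemma the averaged densities converge in $L^1$. We may therefore choose $\ell_0$, depending on $N$ and $m$, such that the joint law of all $n$ variables is within $2/m$ in total variation of $\bar\varphi^{\otimes N}\otimes\varphi^{\otimes m}$.

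3\) *Conclusion.* Apply Lemma A.1 with this $\ell_0$. Standardization does not change the oracle error, because $y\mapsto(S(a+by)-a)/b$ is translation equivariant whenever $S$ is. As in step 1 of the proof of Theorem 3.2, the standardized law thus belongs to $\mathcal E_m^{\rm loc}$ with probability at least $1-C/m$. Step 3 of that proof now applies with $\sigma=1$ held fixed, so that both classes have the same variance. The information bound for $\mu+c$ is $1$, which replaces $v$ by $\varphi(c)$. ∎
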